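# Short Proofs of the Minimax Values of Online Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Rakhlin and Tewari found the exact value and the optimal strategies of two online games, one with linear losses on a ball and one with quadratic losses. They also showed that general convex and strongly convex losses are no harder. We give short proofs of these results for arbitrary sequences of gradient bounds and curvatures. In each game we write the regret of an arbitrary play as a sum of explicit terms, from which both optimal strategies can be read. No backward induction is needed, and no auxiliary optimization problem has to be solved.

## 1 Introduction

The usual way to solve a game is to start at the end: find the best play in the last round, then in the round before, and so on. Sometimes, however, the score can be kept in a way that makes the best move plain to both sides as they go.

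We show that this happens in online convex optimization. Here a Player repeatedly picks a point $\mathbf{x}_t$, an Adversary answers with a convex loss $f_t$, and the Player's total loss is compared with that of the best fixed point. The difference, called the regret, can be held to $O(\sqrt T)$ for convex losses [13] and to $O(\log T)$ for strongly convex losses [5, 3].

Abernethy, Bartlett, Rakhlin and Tewari [1] determined the optimal regret exactly. With gradient bounds $G_t$ and curvatures $\sigma_t$, it equals

$$\frac D2\sqrt{\sum_{t=1}^T G_t^2}\qquad\text{and}\qquad\sum_{t=1}^T\frac{G_t^2}{2(\sigma_1+\dots+\sigma_t)}$$

in their Linear Game on a ball of diameter $D$ and in their Quadratic Game, respectively. Their main result consists of Theorems 4.2, 5.1 and 6.1, in the numbering of the technical report. We prove all three from first principles:

- For the Linear Game, both strategies follow from expanding one squared norm. The proof covers every dimension $n\ge2$, where [1] assumes $n\ge3$.
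- For the Quadratic Game, both strategies follow from an identity for the regret of an *arbitrary* Player. This is the largest simplification. The identity also explains the restriction that [1] places on the Player.
- For general losses, one inequality gives the reduction to these two games, for all rounds at once.

## 2 Online Convex Games

Fix a horizon $T$, a nonempty convex set $X\subseteq\mathbb R^n$, and numbers $G_t>0$ and $\sigma_t\ge0$, all known to both sides. Norms are Euclidean.

> **Online Convex Game.** For $t=1,\dots,T$, the Player announces $\mathbf x_t\in X$, and the Adversary then selects $f_t$ from a set $L_t$ that may depend on $\mathbf x_t$. At the end the Player pays
> $$R_T=\sum_{t=1}^T f_t(\mathbf x_t)-\inf_{\mathbf x\in X}\sum_{t=1}^T f_t(\mathbf x).$$

The *value* of the game is

$$V_T=\inf_{\mathbf x_1}\sup_{f_1}\cdots\inf_{\mathbf x_T}\sup_{f_T}R_T .$$

Replacing an infimum by a particular choice can only raise this expression, and doing the same to a supremum can only lower it. So if some Player strategy guarantees $R_T\le v$ and some Adversary strategy guarantees $R_T\ge v$, then $V_T=v$ and both strategies are optimal.

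Throughout, $\mathbf w_t=\nabla f_t(\mathbf x_t)$.

**Definition 2.1.** *In the Quadratic Game $\mathcal G_{\rm quad}$, the set $L_t$ consists of the functions*

$$f_t(\mathbf x)=c_t+\mathbf w_t\cdot(\mathbf x-\mathbf x_t)+\tfrac{\sigma_t}2\|\mathbf x-\mathbf x_t\|^2,\qquad c_t\in\mathbb R,\quad\|\mathbf w_t\|\le G_t. \tag{1}$$

*The Linear Game $\mathcal G_{\rm lin}$ is the case in which every $\sigma_t$ is zero.*

**Definition 2.2.** *In the Strongly Convex Game $\mathcal G_{\text{st-conv}}$, the set $L_t$ consists of all twice differentiable $f_t$ with $\nabla^2f_t\succeq\sigma_tI$ and $\|\mathbf w_t\|\le G_t$. The Convex Game $\mathcal G_{\rm conv}$ is the case in which every $\sigma_t$ is zero.*

## 3 Previous Work

The values and optimal strategies are due to [1], and our contribution lies in the proofs. We describe the closest earlier arguments and what we take from them.

For the Linear Game, [1] introduces the orthogonal Adversary and the potential that we call $P_t$. The Player's guarantee is proved there by backward induction. The inductive step is reduced to a sphere, then to a plane, and finally to a trigonometric maximization. McMahan and Orabona [8] treat more general benchmarks through a one-round minimax lemma with a second-derivative hypothesis. They already obtain dimension two when the $G_t$ are equal. The standard analysis of projected gradient descent [13] also gives the right upper bound, but for a different strategy.

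We keep the potential and the Adversary of [1], with a folklore choice of sign, and replace the maximization by the tangent-line bound for the square root. That bound is a standard tool, and square-root potentials also appear in the relaxations of Rakhlin, Shamir and Sridharan [10]. This shortcut may therefore be familiar to some experts.

For the Quadratic Game, short proofs of the *upper* bound for Follow the Leader are well known; see Kakade and Shalev-Shwartz [6] and McMahan [7]. The difficulty is the exact *lower* bound, for which the only full proof we know is the original one. It unwinds the nested infima and suprema to reach a one-round game in two vector variables. That game is solved by a stationarity condition, a separate case at the nonsmooth point, a reflection argument and a scalar maximization. Our Lemma 5.1 makes all of these steps unnecessary. At the Adversary's best reply, its summand agrees with the formula that ends the calculation in [1].

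Lemma 5.1 has classical relatives. For positive curvatures it is a weighted form of Welford's update for a running sum of squares [12], rewritten in terms of the gradient at the Player's point. Exact regret calculations of this kind are also used in Gaussian density estimation by Azoury and Warmuth [2] and by Takimoto and Warmuth [11]. Our observation is that, in the gradient form, the update settles both sides of the game.

Two recent lower bounds concern neighboring problems. Charikar, Pabbaraju and Tewari [4] handle arbitrary curvature sequences, up to constant factors. Meunier and Hendrickx [9] find the exact value for projected span methods with constant parameters, using a box in dimension $T$. Their Adversary, like the one below, directs the gradient from a reference point toward the Player. Neither result contains Theorem 5.1.

## 4 The Linear Game

Additive constants do not affect the regret, so we take $f_t(\mathbf x)=\mathbf w_t\cdot\mathbf x$. For $0\le t\le T$, put

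$$\mathbf W_t=\sum_{s\le t}\mathbf w_s,\qquad P_t=\sqrt{\|\mathbf W_t\|^2+\sum_{s>t}G_s^2}.$$

**Theorem 4.1** ([1, Theorem 4.2]). *Let $n\ge2$ and $X=\{\mathbf x:\|\mathbf x\|\le r\}$, where $r=D/2$. Then*

$$V_T(\mathcal G_{\rm lin})=rP_0=\frac D2\sqrt{\sum_{t=1}^TG_t^2}.$$

*It is optimal for the Player to choose $\mathbf x_t=-r\mathbf W_{t-1}/P_{t-1}$. It is optimal for the Adversary to choose any $\mathbf w_t\perp\mathbf W_{t-1}$ with $\|\mathbf w_t\|=G_t$ and $\mathbf w_t\cdot\mathbf x_t\ge0$.*

*Proof.* The best fixed point has total loss $-r\|\mathbf W_T\|=-rP_T$. Hence, for every play,

$$R_T=rP_0+\sum_{t=1}^T\Big[\mathbf w_t\cdot\mathbf x_t+r(P_t-P_{t-1})\Big]. \tag{2}$$

Expanding $\|\mathbf W_{t-1}+\mathbf w_t\|^2$ gives

$$P_t^2-P_{t-1}^2=2\,\mathbf w_t\cdot\mathbf W_{t-1}+\|\mathbf w_t\|^2-G_t^2. \tag{3}$$

The Adversary's move exists because $n\ge2$: take a vector of length $G_t$ orthogonal to $\mathbf W_{t-1}$, and reverse it if necessary. By (3) this move gives $P_t=P_{t-1}$, so every bracket in (2) is nonnegative.

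The Player's move lies in $X$ because $P_{t-1}>\|\mathbf W_{t-1}\|$. By $(P_t-P_{t-1})^2\ge0$ and (3),

$$2P_{t-1}(P_t-P_{t-1})\le P_t^2-P_{t-1}^2\le2\,\mathbf w_t\cdot\mathbf W_{t-1}.$$

Multiplying by $r/(2P_{t-1})$ gives $r(P_t-P_{t-1})\le-\mathbf w_t\cdot\mathbf x_t$. So under this strategy every bracket in (2) is nonpositive. ∎

The Player's strategy is the one analyzed in [1, Lemma 4.3]. The statement of Theorem 4.2 there has a misprint: a single $G_{t+1}$ stands in place of the sum of the remaining $G_s^2$.

The condition $n\ge2$ cannot be dropped. Take $n=r=G_1=G_2=1$ and $T=2$. The moves $x_1=0$ and $x_2=-w_1$ give regret $|w_1+w_2|-w_1w_2\le1<\sqrt2$.

## 5 The Quadratic Game

As in [1], we now take $X=\mathbb R^n$, with any $n\ge1$, and assume $\sigma_1>0$. Write

$$\sigma_{1:t}=\sum_{s\le t}\sigma_s,\qquad F_t=\sum_{s\le t}f_s,\qquad\mathbf x_t^*=\arg\min_{\mathbf x}F_t(\mathbf x).$$

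We call $\mathbf x_t^*$ the *leader*. Every point minimizes $F_0=0$, and we take $\mathbf x_0^*=\mathbf x_1$. Thus $\nabla F_t(\mathbf x_t^*)=\mathbf 0$ for all $t\ge0$. The strategy *Follow the Leader* starts anywhere and plays $\mathbf x_t=\mathbf x_{t-1}^*$.

### 5.1 The Restriction on the Player

The gradient bound applies at the Player's own point. A Player who jumps far enough can therefore do better than every fixed point, and [1] excludes such play as follows.

**Assumption 5.1.** *On each round, $\Delta_t=\mathbf x_t-\mathbf x_{t-1}^*$ satisfies $\sigma_t\|\Delta_t\|<2G_t$.*

A prime, as in $\mathcal G'_{\rm quad}$, marks a game played under this restriction.

### 5.2 Minimax Analysis

**Theorem 5.1** ([1, Theorem 5.1 and Corollary 5.2]). *We have*

$$V_T(\mathcal G'_{\rm quad})=\sum_{t=1}^T\frac{G_t^2}{2\sigma_{1:t}}.$$

*Follow the Leader is optimal for the Player. It is optimal for the Adversary to choose $\mathbf w_t$ of length $G_t$ in the direction of $\Delta_t$, or in any direction if $\Delta_t=\mathbf 0$.*

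For constant parameters the value is $\frac{G^2}{2\sigma}\sum_{t\le T}\frac1t$, which lies between $\frac{G^2}{2\sigma}\log(T+1)$ and $\frac{G^2}{2\sigma}(1+\log T)$.

The theorem rests on one identity, which does not use Assumption 5.1.

**Lemma 5.1.** *Let $e_t=f_t(\mathbf x_t)-f_t(\mathbf x_{t-1}^*)$ be the Player's excess loss over the leader. For every play of the Quadratic Game,*

$$R_T=\sum_{t=1}^T\left(\frac{\|\mathbf w_t\|^2}{2\sigma_{1:t}}+\frac{\sigma_{1:t-1}}{\sigma_{1:t}}\,e_t\right).$$

*Proof.* Let $R_t=\sum_{s\le t}f_s(\mathbf x_s)-F_t(\mathbf x_t^*)$. Then $R_0=0$ and

$$R_t-R_{t-1}=e_t+F_t(\mathbf x_{t-1}^*)-F_t(\mathbf x_t^*). \tag{4}$$

For any function $q(\mathbf x)=\frac\sigma2\|\mathbf x\|^2+\mathbf b\cdot\mathbf x+c$, the discriminant

$$\|\nabla q(\mathbf x)\|^2-2\sigma q(\mathbf x)=\|\mathbf b\|^2-2\sigma c$$

is the same at all points $\mathbf x$. Therefore

$$2\sigma_{1:t}\big(F_t(\mathbf x_{t-1}^*)-F_t(\mathbf x_t^*)\big)=\|\nabla F_t(\mathbf x_{t-1}^*)\|^2=\|\nabla f_t(\mathbf x_{t-1}^*)\|^2=\|\mathbf w_t\|^2-2\sigma_te_t .$$

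The first equality compares the discriminant of $F_t$ at the two leaders. The second uses $\nabla F_{t-1}(\mathbf x_{t-1}^*)=\mathbf 0$. The third compares the discriminant of $f_t$ at $\mathbf x_{t-1}^*$ and $\mathbf x_t$. Now substitute into (4) and sum over $t$. ∎

*Proof of Theorem 5.1.* Follow the Leader makes every $e_t$ zero, so by Lemma 5.1 its regret is at most the stated sum. The Adversary's strategy has $\|\mathbf w_t\|=G_t$ and, by (1) and Assumption 5.1,

$$e_t=\mathbf w_t\cdot\Delta_t-\tfrac{\sigma_t}2\|\Delta_t\|^2=\|\Delta_t\|\Big(G_t-\tfrac{\sigma_t}2\|\Delta_t\|\Big)\ge0. \tag{5}$$

By Lemma 5.1 it forces regret at least the stated sum. ∎

The same proof works if Assumption 5.1 is stated with a weak inequality. With the strict inequality we also get uniqueness.

**Corollary 5.1.** *On each round $t\ge2$, after any history, $\mathbf x_{t-1}^*$ is the Player's only minimax move.*

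*Proof.* The argument above treats each summand of Lemma 5.1 separately. So under optimal play the later rounds contribute $\sum_{s>t}G_s^2/(2\sigma_{1:s})$, whatever happens on round $t$. If $\Delta_t\ne\mathbf 0$, then (5) is strict, and its weight $\sigma_{1:t-1}/\sigma_{1:t}$ is positive. ∎

The identity also shows that the constant in Assumption 5.1 is the best possible. Take constant $G$ and $\sigma$, and let the Player keep a distance $\rho>2G/\sigma$ from the leader on every round $t\ge2$. Then $e_t\le-\alpha$, where $\alpha=\rho(\sigma\rho/2-G)>0$. The weights $(t-1)/t$ are at least $1/2$, so

$$R_T\le\frac{G^2}{2\sigma}(1+\log T)-\frac\alpha2(T-1),$$

which tends to $-\infty$.

## 6 General Games

It remains to allow arbitrary convex or strongly convex losses. As in [1], we compare each loss with its linear or quadratic minorant at $\mathbf x_t$.

**Theorem 6.1** ([1, Theorem 6.1]). *For every fixed $X$, $\langle G_t\rangle$ and $\langle\sigma_t\rangle$,*

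$$V_T(\mathcal G_{\text{st-conv}})=V_T(\mathcal G_{\rm quad})\qquad\text{and}\qquad V_T(\mathcal G_{\rm conv})=V_T(\mathcal G_{\rm lin}).$$

*Proof.* By Taylor's theorem, every play of $\mathcal G_{\text{st-conv}}$ satisfies

$$R_T\le\sup_{\mathbf x\in X}\sum_{t=1}^T\Big(\mathbf w_t\cdot(\mathbf x_t-\mathbf x)-\tfrac{\sigma_t}2\|\mathbf x_t-\mathbf x\|^2\Big),$$

with equality for the losses (1). The right side depends on $f_t$ only through $\mathbf w_t$, which ranges over the ball of radius $G_t$ in both games. Applying $\inf_{\mathbf x_1}\sup_{f_1}\cdots\inf_{\mathbf x_T}\sup_{f_T}$ to both sides thus gives $V_T(\mathcal G_{\text{st-conv}})\le V_T(\mathcal G_{\rm quad})$. The reverse inequality holds because the losses (1) are allowed in $\mathcal G_{\text{st-conv}}$. Setting every $\sigma_t=0$ gives the second claim. ∎

As [1] points out, this theorem concerns a fixed domain, whereas the moves allowed by Assumption 5.1 depend on past losses. The standard bound for Follow the Leader [6, 7] covers the restricted game, and we include the argument.

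**Corollary 6.1.** *For $X=\mathbb R^n$ and $\sigma_1>0$, we have $V_T(\mathcal G'_{\text{st-conv}})=\sum_{t=1}^TG_t^2/(2\sigma_{1:t})$, and Follow the Leader is optimal.*

*Proof.* The Adversary of Theorem 5.1 is still available, which gives the lower bound. If $\mathbf x_t=\mathbf x_{t-1}^*$, then $\nabla F_t(\mathbf x_t)=\mathbf w_t$. Since $\nabla^2F_t\succeq\sigma_{1:t}I$ and (4) holds for arbitrary losses,

$$R_t-R_{t-1}=F_t(\mathbf x_t)-F_t(\mathbf x_t^*)\le\mathbf w_t\cdot(\mathbf x_t-\mathbf x_t^*)-\tfrac{\sigma_{1:t}}2\|\mathbf x_t-\mathbf x_t^*\|^2\le\frac{G_t^2}{2\sigma_{1:t}}.$$

Summing over $t$ gives the upper bound. ∎
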